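# The peak of the specific heat can diverge near unit temperature in feed-forward neural populations with finite-range correlations

Claude

*Autonomous unpublished manuscript*

## Abstract

The specific heat of retinal population activity has a peak that grows with population size and lies just above unit temperature. This has been read as evidence that the retina is tuned to a critical point. Simple models reproduce the observation, but they rely on correlations that extend across the whole analysed population, either because of a global input or because cells are sampled at random. Does the peak stay bounded if correlations have finite range and cells are sampled in spatial order?

Here we prove that it need not. We study a planar lattice of identical logistic neurons without lateral connections. The neurons view Gaussian white noise through finite, overlapping receptive fields with at most a weak surround, so distant groups of cells are exactly independent. If firing is sparse, the input is weak and enough cells share each location, the exact distribution of spike patterns has a first-order phase transition above unit temperature. The transition temperature approaches one as the number of cells per location grows. On a periodic lattice the peak grows linearly with population size, at a rate that we identify. On square patches it grows at least as the square root of population size, and linearly if firing is sufficiently sparse. A diverging peak close to unit temperature therefore requires neither tuning, nor long-range correlations, nor random subsampling.

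## 1 Introduction

Any distribution $P(x)$ over the spike patterns of $n$ neurons can be given an artificial temperature $T$ and a specific heat,

$$P_T(x)\propto P(x)^{1/T},\qquad c(T)=\frac1n\operatorname{Var}_{P_T}[\log P_T(x)].$$

For models fitted to retinal recordings, the maximum of $c(T)$ increases with $n$ and moves towards $T=1$ [1,2]. These findings are central to the hypothesis that neural populations operate near a thermodynamic critical point [3].

Which properties of a circuit does such a peak reveal? A fluctuating input shared by all cells is known to produce signatures of criticality [4–7]. Nonnenmacher et al. [8] found the signatures in a simulated feed-forward retina. They traced them to an average correlation that does not decrease with $n$, which is automatic when subpopulations are drawn at random from one recording. When they added cells in spatial order, the specific heat saturated for populations much larger than the range of the correlations. Other studies have associated the peak with a first-order transition [9], or have shown that fitted mean-field models are driven to one [10,11].

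The solvable models in this literature all have a variable or a coupling that spans the population. This suggests a control: record a contiguous patch much larger than the correlation length, and see whether the peak continues to grow. We show that a feed-forward population driven by white noise can pass this control. Raising its pattern probabilities to a power slightly below one causes a phase transition in the strict sense of statistical mechanics.

Powers of a locally generated distribution have been found to be singular in another setting. Fan et al. [12] obtained transitions at integer powers for the toric code with independent errors, by a mapping to replicated Ising models. That mapping does not apply to powers just below one. In one dimension, Barral and Feng [13] proved for regular hidden processes that such powers have a differentiable free energy. We use a finite-volume form of their variational principle in two dimensions.

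Our argument also draws on Pirogov–Sinai theory [14,15], on its use for systems close to a mean-field limit [16], and on the idea of a forbidden gap [17]. The obstacle to applying these results directly is that $-\log P(x)$ is a marginal over the stimulus, and marginals need not have a local energy function [18]. We avoid this by cutting and pasting probability distributions and comparing their entropies. No cluster expansion is needed.

## 2 Results

### 2.1 A feed-forward population with strictly local correlations

Each site $j$ of the square lattice carries one stimulus pixel $\xi_j$ and $M$ neurons. The pixels are independent Gaussians with mean zero and variance $v$. Given the stimulus, the neurons at site $j$ spike independently with probability

$$\sigma(g_j-\theta),\qquad g_j=\sum_k w(k)\,\xi_{j+k},\qquad \sigma(y)=\frac1{1+e^{-y}}.$$

The receptive field $w$ has finite support and is normalised by $\sum_k w(k)=1$. We assume that its overlaps $\rho(k)=\sum_i w(i)w(i+k)$ satisfy

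$$\min\{\rho(1,0),\rho(0,1)\}>\sum_{k:\ \rho(k)<0}|k|_1^2\,|\rho(k)|.\tag{1}$$

This holds for every non-negative field that overlaps its horizontal and vertical neighbours. It continues to hold when a sufficiently weak surround is added.

Fix an integer $r\ge1$ such that $w$ and $\rho$ vanish outside $[-r,r]^2$. We consider two recording geometries:

- **Periodic:** all neurons of the model on an $L\times L$ torus, so $n=ML^2$.
- **Patch:** all neurons in a square of side $L-2r$ in the infinite lattice, so $n=M(L-2r)^2$.

Groups of cells more than $2r$ apart are independent. The average pairwise correlation therefore vanishes as $L$ grows. Moreover, $c(1)$ is bounded by a constant depending only on $r$ and $M$ (Suppl. Inf. S5). At exactly unit temperature, the model thus agrees with the saturation reported in [8].

### 2.2 Specific heat has a diverging peak just above unit temperature

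The peak behaves differently. Its position is set by $\lambda=vM$, the product of input variance and cell density.

**Theorem.** *Let $w$ satisfy (1) and let $\theta\ge5$. There are constants $t_*\in(0,\theta^2]$ and $\Delta>0$ depending only on $\theta$, and $\kappa>0$ depending only on $w$ and $\theta$, with the following property. For every $0<\zeta\le\min(\Delta,t_*)/2$ there are $v_0,\lambda_0,L_0>0$ such that (a)–(d) hold whenever $v\le v_0$, $\lambda\ge\lambda_0$ and $L\ge L_0$. Here*

$$I=\Big[\,1+\frac{t_*-\zeta}{\lambda},\ 1+\frac{t_*+\zeta}{\lambda}\,\Big].$$

*(a) At fixed $v$ and $M$, the limit $F(\beta)=\lim_{L\to\infty}n^{-1}\log\sum_xP(x)^\beta$ exists for $0<\beta<1$ and is the same in both geometries. For some $T_c\in I$, its slope jumps by at least $\Delta-\zeta$ at $\beta=1/T_c$.*

*(b) In the periodic geometry, $\big|\,n^{-1}\sup_{T>0}c(T)-\Delta^2/4\,\big|\le\zeta$.*

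*(c) On patches, $\max_{T\in I}c(T)\ge\kappa\sqrt{n/M}$ for all sufficiently large $L$. If $\theta$ exceeds a constant $\theta_0(w)$, then $\max_{T\in I}c(T)\ge\kappa n$ for all $L\ge L_0$.*

*(d) In both geometries, $c(T)\le\zeta n$ for every $T>0$ outside $I$.*

The condition $\theta\ge5$ corresponds to a baseline spike probability of at most about $0.67\%$ per bin. The conditions on $\theta$, $v$ and $M$ are inequalities, so no parameter has to be matched to another.

In the cases with linear growth, taking $\zeta$ small in (d) places the global maximum of the heat curve in $I$. If $M$ increases with $L$, however slowly, this maximum converges to $T=1$ from above.

### 2.3 Two input levels compete when the temperature is raised

Why should a small change in temperature have such a large effect? Let $h$ be the binary entropy in nats, and let

$$H(g)=h(\sigma(g-\theta))$$

be the noise entropy of a neuron with input $g$. Raising $T$ favours improbable patterns, and hence stimuli that make the response noisy. Write $t=\lambda(T-1)$. A uniform stimulus of level $g$ has a log-probability cost of $g^2/2v$ per site and gains approximately $M(T-1)H(g)$. The net cost is $U_t(g)/v$, where

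$$U_t(g)=\tfrac12g^2-tH(g).\tag{2}$$

For $\theta\ge5$ there is exactly one value $t_*$ at which $U_t$ has two global minimisers, $g_-<2<g_+$ (Suppl. Inf. S1). This is the $t_*$ of the theorem, and

$$\Delta=H(g_+)-H(g_-).$$

### 2.4 Receptive-field overlap turns the competition into a phase transition

Two minima are not enough for divergence. If each receptive field were a single pixel, the sites would switch independently and $c(T)$ would not depend on $L$. With overlapping fields, a boundary between the two input levels has a cost proportional to its length. The main step of the proof shows that this forces a macroscopic part of the population to switch at once.

Let $Q_T(d\xi,x)=P_T(x)P(d\xi\mid x)$. Let $p$ be the fraction of the $L^2$ pixels that exceed $2$, where for a patch we include a margin of width $r$.

**Proposition (forbidden gap).** *Let $w$ satisfy (1) and $\theta\ge5$. Let $v\to0$, $\lambda\to\infty$, $L\to\infty$ and $t\to t_*$, at arbitrary relative rates.*

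*(i) In the periodic geometry, $Q_T(p_0\le p\le1-p_0)\to0$ for every $p_0\in(0,\frac12)$.*

*(ii) On patches with $\theta\ge\theta_0(w)$, $Q_T(p_0\le p\le2p_0)\to0$ for $p_0=\theta^{-6}$.*

We first prove that a region in one phase cannot hold much more than its proportional share of the bulk free energy. We then separate the two phases by walls whose energy pays for the errors made in cutting along them (Suppl. Inf. S3).

The theorem follows because $p$ must move from near $0$ to near $1$ as $T$ increases. At some temperature, half of the probability lies on each side of the gap, and the variance of the log-probabilities is of order $n^2$ (Suppl. Inf. S4).

## 3 Materials and Methods

### 3.1 Geometry and stimulus energy

**A common setting:** Let $\mathbb T=\{1,\dots,L\}^2$ with periodic boundaries, and let $N=L^2$. We record the sites in $V$, where $V=\mathbb T$ or $V=\{r+1,\dots,L-r\}^2$. The second choice gives exactly the distribution of a patch. The omitted set $O=\mathbb T\setminus V$ has at most $4rL$ sites. Distances are in the maximum norm, and edges join nearest neighbours. The *box* of $j$ is the set of sites within distance $r$ of $j$. We write $x_j\in\{0,1\}^M$ for the spikes at $j$.

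**Local form of the stimulus energy:** Since $\sum_k\rho(k)=1$,

$$\sum_j\xi_j^2-\sum_jg_j^2=\frac12\sum_{j,k}\rho(k)(\xi_j-\xi_{j+k})^2.$$

For each $k$ with $\rho(k)<0$, fix a shortest lattice path from $0$ to $k$. By Cauchy–Schwarz, the term $(j,k)$ becomes non-negative if we add $\frac12|\rho(k)||k|_1$ times the sum of squared increments along the translated path. We subtract these additions from the nearest-neighbour terms. By (1), every edge keeps a positive coefficient, which we share equally among the boxes containing that edge. This gives

$$\frac12\sum_j\xi_j^2=\sum_jq_j,\qquad q_j=\tfrac12(g_j^2+D_j),\qquad D_j\ge w_0\max_{|i-j|\le r}(\xi_i-g_j)^2.\tag{3}$$

The $D_j$ are translates of one quadratic form in the pixels of a box, and they vanish on constants. The constant $w_0\in(0,\frac12]$ depends only on $w$.

### 3.2 Variational formula

For an event $\mathcal A$ defined by $\xi$, put $Z(\mathcal A)=\sum_xP(x,\mathcal A)^{1/T}$. Let $Z$ be its value for the whole space. For $T>1$ and $P(\mathcal A)>0$,

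$$Q_T(\mathcal A)\le\frac{Z(\mathcal A)}Z,\qquad T\log Z(\mathcal A)=\max_{Q(\mathcal A)=1}\big[(T-1)S_Q(x)-\mathrm{KL}(Q\|P)\big].\tag{4}$$

Here $Q$ ranges over joint laws of $(\xi,x)$, and $S$ denotes entropy.

The first statement follows from $P(x)^{1/T-1}P(x,\mathcal A)\le P(x,\mathcal A)^{1/T}$. For the second, the chain rule gives

$$\mathrm{KL}(Q\|P)\ge\sum_xQ(x)\log\frac{Q(x)}{P(x,\mathcal A)},$$

with equality when $Q(d\xi\mid x)=P(d\xi\mid x,\mathcal A)$. The remaining maximum is attained at $Q(x)\propto P(x,\mathcal A)^{1/T}$.

### 3.3 Conventions

**Limits:** Unless stated otherwise, limits are taken along an arbitrary sequence with $v\to0$, $\lambda\to\infty$ and $L\to\infty$. Then also $M\to\infty$. A statement that holds up to $o(1)$ along every such sequence holds up to any fixed tolerance for all small $v$ and large $\lambda,L$. Constants $C,C_0,C_1,\dots$ depend only on $w$ and $\theta$, and in S2 also on the limit of $t$.

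**Entropies:** For pixels, $S$ is differential entropy. We only use laws under which $\xi$ has finite second moments and finite entropy, which is equivalent to $\mathrm{KL}(Q\|P)<\infty$.

We use Shearer's inequality [19] in the following form. If every site belongs to exactly $k$ of the sets $A_1,A_2,\dots$, then $\sum_iS(y_{A_i})\ge kS(y)$. It follows from $S(y_A)\ge\sum_{j\in A}S(y_j\mid y_{<j})$, so it also holds for differential and conditional entropies. The inequalities of Bernstein, Pinsker and Efron–Stein are used in their standard forms [20].

## 4 Discussion

Nonnenmacher et al. [8] showed that signatures of criticality can be caused by the way cells are sampled. We found that spatially ordered sampling does not restore the interpretation of a diverging peak. In our model the cells do not interact, the stimulus has no spatial structure, and dependence ends after a fixed distance. Nevertheless, the peak grows without bound at a temperature that can be arbitrarily close to one.

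The reason is that a change of temperature is a strong extrapolation. The phase that takes over at $T_c$ requires an elevated stimulus across the lattice. At $T=1$ this has a probability that is exponentially small in the area. The distance $T_c-1\approx t_*/(vM)$ compares the cost of that stimulus with the entropy it releases. It is small when many cells share their input.

The result has several restrictions. It concerns the exact distribution of spike patterns, and we have not shown that a pairwise or K-pairwise fit has the same transition. We have not computed $v_0$, $\lambda_0$ or $\theta_0$, and the theorem does not cover the parameters simulated in [8]. Linear growth on patches is proved only for $\theta\ge\theta_0$. The proof also uses translation invariance. Frozen disorder rounds first-order transitions in many planar systems [21], so random differences between cells may limit the growth at large scales.

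In this model, $c(1)$ remains bounded while the peak diverges. The two quantities therefore carry different information, and growth of the peak should not be taken as evidence for anomalously large fluctuations in the recorded activity itself.

# Supporting Information

## S1 The single-site problem

**Lemma 1.** *Let $\theta\ge5$. There is $t_*\in(0,\theta^2]$ such that $U_{t_*}$ has exactly two global minimisers, $0<g_-<2<g_+<\theta$, both with positive second derivative. For every other real $t$ the minimiser $g(t)$ is unique. It lies below $2$ for $t<t_*$ and above $2$ for $t>t_*$.*

*Proof.* We have $H'(g)=(\theta-g)\sigma'(\theta-g)$. Let $t>0$. Then $U_t'<0$ for $g\le0$, and $U_t'>0$ for $g\ge\theta$. In between, $U_t'(g)=g(1-te^{-\varphi(g)})$, where

$$\varphi(g)=\log\frac{g}{(\theta-g)\sigma'(\theta-g)},\qquad\varphi'(g)=\frac1g+\frac1{\theta-g}-\tanh\frac{\theta-g}2.$$

The function $\varphi'$ is strictly convex and tends to $+\infty$ at both ends. Also $\varphi'(2)\le\frac56-\tanh\frac32<0$. Hence $\varphi$ increases from $-\infty$, decreases on an interval $(a_1,a_2)$ containing $2$, and then increases to $+\infty$.

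For $\log t\in(\varphi(a_2),\varphi(a_1))$ there is one local minimum of $U_t$ on each increasing branch. For other $t>0$ there is only one local minimum. Consider the value at the right minimum minus the value at the left one. It is positive at the lower end of this range of $t$ and negative at the upper end. Its derivative in $t$ is $H(\text{left})-H(\text{right})<0$. It therefore has a single zero $t_*$, at which $U_{t_*}''(g_\pm)=g_\pm\varphi'(g_\pm)>0$.

Comparing $g_-$ with $\theta$ gives $t_*(\log2-H(g_-))\le\theta^2/2$. Since $H(g_-)\le h(\sigma(-3))<\log2-\frac12$, we obtain $t_*\le\theta^2$.

The case $t=0$ is immediate. For $t<0$ we have $U_t(g)>U_t(-g)$ whenever $g>0$. On $g\le0$ the function $U_t$ is strictly convex, because there

$$H''(g)=\sigma'(\theta-g)\big[(\theta-g)\tanh\tfrac{\theta-g}2-1\big]>0.\qquad\square$$

**Local energies.** Put $U=U_{t_*}-\min U_{t_*}$ and

$$\varepsilon_j=U(g_j)+\tfrac12D_j,\qquad u_j=\begin{cases}\varepsilon_j,&j\in V,\\ q_j,&j\in O.\end{cases}$$

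These are non-negative. We write $u(B)=\sum_{j\in B}u_j$. Give site $j$ the sign $s_j=+$ if $\xi_j>2$, and $s_j=-$ otherwise.

By Lemma 1, $U(g)$ lies between two positive multiples of $\min_\pm(g-g_\pm)^2$. Together with (3), this gives

$$(\xi_j-g_{s_j})^2\le C_0\varepsilon_j,\qquad\varepsilon_j\le C_0\sum_{|i-j|\le r}(\xi_i-g_\pm)^2,\qquad\xi_j^2\le C(1+u_j).\tag{5}$$

The middle bound holds for either sign.

Call an edge *broken* if its ends have different signs. If $j$ is an end of a broken edge, one of the two pixels differs from $g_j$ by at least $|g_j-2|$. Therefore

$$\varepsilon_j\ge\varepsilon_0:=\min_g\big[U(g)+\tfrac{w_0}2(g-2)^2\big]>0.\tag{6}$$

For large $\theta$ we also have

$$g_-\le\theta^3e^{2-\theta},\qquad\varepsilon_0\ge w_0/2.\tag{7}$$

The first bound follows from $g_-=t_*H'(g_-)$. For the second, only $g\in[1,3]$ needs checking. There $U(g)\ge U_{t_*}(g)-U_{t_*}(0)\ge\frac12-\theta^2H(3)\ge\frac14$.

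## S2 Log-probabilities follow the mean noise entropy

Write $\mathcal E=-\log P(x)$ and $\bar H=|V|^{-1}\sum_{j\in V}H(g_j)$.

**Lemma 2.** *Suppose $t\to t_0\in\mathbb R$, and let*

$$Y=\sum_{j\in V}\big[U_{t_0}(g_j)-\min U_{t_0}+\tfrac12D_j\big]+\sum_{j\in O}q_j.$$

*Then $\mathcal E/n-\bar H\to0$ and $Y/N\to0$ in $Q_T$-probability. Moreover,*

$$S(P_T)/n=\mathrm E_{Q_T}\bar H+o(1),\qquad c(T)/n=\operatorname{Var}_{Q_T}\bar H+o(1).\tag{8}$$

*Proof.* Fix $a>0$. We first show that the event $G=\{|\mathcal E/n-\bar H|\le3a\}$ eventually satisfies $P(G^c)\le4e^{-b(a)n}$, for some $b(a)>0$.

Given $\xi$, the variable $-\log P(x\mid\xi)$ has mean $n\bar H$. It is a sum of $n$ independent non-negative terms $y$ with $\mathrm E\,e^{y/2}\le\sqrt2$. By Bernstein's inequality, it is within $an$ of $n\bar H$ outside a set of exponentially small probability.

Next, $\mathrm E[P(x)/P(x\mid\xi)]=1$. Hence $\mathcal E\ge-\log P(x\mid\xi)-an$ except with probability at most $e^{-an}$.

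For the reverse bound, let $K_j$ be the spike count at $j$, and define the probability distribution

$$P_0(x)=\prod_{j\in V}\Big[(M+1)\binom M{K_j}\Big]^{-1}\ \ge\ (M+1)^{-|V|}P(x\mid\xi).$$

Since $\mathrm E[P_0(x)/P(x)]=1$, we have $\mathcal E\le-\log P_0(x)+an$ except with probability at most $e^{-an}$. As $\log(M+1)/M\to0$, the bound on $P(G^c)$ follows.

Now compare $Q_T\propto P\,e^{(t/T)\mathcal E/\lambda}$ with $R\propto P\,e^{t_0n\bar H/\lambda}$. Both densities with respect to $P$ have $L^2(P)$-norm $e^{O(n/\lambda)}$. For $Q_T$ this follows from

$$\Big|\log\sum_xP(x)^\beta\Big|\le|1-\beta|\,n\log2\qquad(\beta>0).\tag{9}$$

By Cauchy–Schwarz, $Q_T(G)\to1$ and $R(G)\to1$. This proves the first claim.

On $G$, the two exponents eventually differ by at most $Can/\lambda\le CaN/v$. Thus, for $\gamma>0$,

$$Q_T(Y>\gamma N)\le o(1)+2e^{CaN/v}R(Y>\gamma N).$$

Under $R$, the density of $\xi$ is proportional to $e^{-Y/v}$. Since $Y\ge\frac12\sum_j\xi_j^2-CN$, its unnormalised mass on $\{Y>\gamma N\}$ is at most $e^{-\gamma N(1/v-1)}C^N$. For large $L$, we have $Y\le\gamma N/2$ on a cube of small fixed side centred at a constant minimiser of $U_{t_0}$. Hence $R(Y>\gamma N)\le C(\gamma)^Ne^{-\gamma N/2v}$. Taking $a$ small compared with $\gamma$ proves the second claim.

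By (9), $-n^{-1}\log P_T(x)-\bar H\to0$ in probability as well. Finally, counting patterns gives

$$P_T\big(-\log P_T(x)>n\log2+y\big)\le e^{-y}.\tag{10}$$

So the squares are uniformly integrable, and (8) follows. $\square$

Lemmas 1 and 2, together with (3), have the following consequences in $Q_T$-probability:

$$\begin{aligned}t_0\ne t_*:&\quad\bar H\to H(g(t_0)),\qquad p\to\mathbf 1\{t_0>t_*\};\\ t_0=t_*:&\quad u(\mathbb T)/N\to0,\qquad\bar H-H(g_-)-p\Delta\to0.\end{aligned}\tag{11}$$

## S3 Proof of the forbidden gap

Throughout this section $t\to t_*$, so eventually $T>1$. We write $\eta\ge v$ for a quantity that tends to zero and does not depend on the sets or laws under consideration.

For a law $Q$ and a set of sites $\Lambda$, define

$$J_\Lambda(Q)=v\Big[(T-1)S(x_\Lambda)+S(x_\Lambda\mid\xi)+\sum_{j\in\Lambda}\mathrm E\log P(x_j\mid g_j)\Big]-t_*\sum_{j\in\Lambda}\mathrm E\,H(g_j).$$

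All entropies and expectations here are under $Q$. Expanding the divergence in (4) and using (3) gives

$$vT\log Z(\mathcal A)=\max_{Q(\mathcal A)=1}\mathcal F(Q)+\text{const},\qquad\mathcal F(Q)=vS(\xi)+J_V(Q)-\mathrm E\,u(\mathbb T).\tag{12}$$

The constant does not depend on $\mathcal A$.

Because $T>1$, the function $J_\Lambda$ is subadditive in $\Lambda$. It also satisfies

$$J_\Lambda(Q)\le\eta|\Lambda|.\tag{13}$$

To see this, take a single site and put $y=\mathrm E[K_j/M\mid\xi]$. Then $S(x_j)\le\log(M+1)+M\,\mathrm Eh(y)$ and $S(x_j\mid\xi)\le M\,\mathrm Eh(y)$. Since $v(T-1)=t/M$, Pinsker's inequality gives

$$J_{\{j\}}\le\frac{t\log(M+1)}M+\max_{y,z\in[0,1]}\big[th(y)-t_*h(z)-2\lambda(y-z)^2\big].$$

The right side tends to zero by uniform continuity of $h$.

### S3.1 A region in one phase holds at most its share of the free energy

Let $A^\circ$ be the set of sites whose box lies in $A$. Let $\partial A$ be the set of sites whose box meets both $A$ and $A^c$. Define

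$$\Phi_A(Q)=vS(\xi_A)+J_{A^\circ}(Q)-\sum_{j\in A^\circ}\mathrm E\,\varepsilon_j.$$

Fix $\delta\in(0,1)$. Let $\mathcal C_\pm$ be the class of translation-invariant laws of pixels and spikes on all of $\mathbb T$ with $\mathrm E(\xi_j-g_\pm)^2\le\delta$. Put $f_\pm=\sup_{\mathcal C_\pm}\Phi_{\mathbb T}/N$.

Eventually $|f_\pm|\le\eta$. The upper bound follows from (13) and $S(\xi)\le CN$. For the lower bound, take independent Gaussian pixels with mean $g_\pm$ and variance $v$, and draw the spikes from $P(x\mid\xi)$. Choose $\nu_\pm\in\mathcal C_\pm$ with $\Phi_{\mathbb T}(\nu_\pm)\ge Nf_\pm-\eta$.

**Lemma 3.** *Let $\emptyset\ne A\subseteq V$ with $A\ne\mathbb T$. Suppose that, for one choice of sign, $\sum_{j\in A}\mathrm E_Q(\xi_j-g_\pm)^2\le\delta|A|$. Then, with $C_1=C_0(2r+1)^2$,*

$$\Phi_A(Q)\le|A|f_\pm+C_1\sum_{\substack{j\in A\\ \operatorname{dist}(j,A^c)\le2r}}\mathrm E_Q(\xi_j-g_\pm)^2+(C_1\delta+3\eta)|\partial A|.$$

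*Proof.* Write $B=A^c$ and $\nu=\nu_\pm$. Apply Shearer's inequality to the translates of $B$ for the pixels, and to the translates of $B^\circ$ for the spikes. By translation invariance,

$$\Phi_B(\nu)\ge\frac{|B|}NvS_\nu(\xi)+\frac{|B^\circ|}N\Big(J_{\mathbb T}(\nu)-\sum_j\mathrm E_\nu\varepsilon_j\Big).$$

The bracket is at most $\eta N$ by (13). Since $\partial A$ is non-empty and contains $B\setminus B^\circ$,

$$\Phi_B(\nu)\ge\frac{|B|}N\Phi_{\mathbb T}(\nu)-\eta|\partial A|\ge|B|f_\pm-2\eta|\partial A|.\tag{14}$$

Construct a law $\mu$ as follows. Draw $(\xi_A,x_{A^\circ})$ from $Q$. Independently draw $(\xi_B,x_{B^\circ})$ from $\nu$. Then draw $x_j$ afresh from $P(x_j\mid g_j)$ for each $j\in\partial A$. The entropies satisfy

$$\begin{aligned}S_\mu(\xi)&=S_Q(\xi_A)+S_\nu(\xi_B),\\ S_\mu(x)&\ge S_Q(x_{A^\circ})+S_\nu(x_{B^\circ})+M\sum_{j\in\partial A}\mathrm E_\mu H(g_j),\\ S_\mu(x\mid\xi)&\ge S_Q(x_{A^\circ}\mid\xi)+S_\nu(x_{B^\circ}\mid\xi)+M\sum_{j\in\partial A}\mathrm E_\mu H(g_j).\end{aligned}$$

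The last line uses that conditioning on only $\xi_A$, or only $\xi_B$, leaves at least as much entropy as conditioning on all of $\xi$. In the resulting bound on $J_{\mathbb T}(\mu)$, each site of $\partial A$ contributes $(t-t_*)\mathrm E_\mu H(g_j)\ge-\eta$. Hence

$$\Phi_{\mathbb T}(\mu)\ge\Phi_A(Q)+\Phi_B(\nu)-\sum_{j\in\partial A}(\mathrm E_\mu\varepsilon_j+\eta).$$

The average of $\mu$ over translations belongs to $\mathcal C_\pm$. Since $\Phi_{\mathbb T}$ is concave and translation invariant, $\Phi_{\mathbb T}(\mu)\le Nf_\pm$. Now insert (14), and bound $\varepsilon_j$ on $\partial A$ by the middle inequality in (5). $\square$

### S3.2 Separating the two phases by walls

**Lemma 4.** *Fix $p_0\in(0,\frac12)$, a sufficiently small $\tau>0$, and $\delta\in(0,1)$. For every sufficiently small $\alpha>0$ there is a constant $C_\alpha$ such that the following holds for large $L$. To each $\xi$ with $p_0\le p\le1-p_0$ and $u(\mathbb T)\le\alpha N$ one can assign a partition $\mathbb T=A_+\cup A_-\cup W$ into non-empty sets, with $O\subseteq W$, such that:*

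1. *No edge joins $A_+$ to $A_-$. Also $|A_+|\le(p+p_0)N$ and $\sum_{j\in A_\pm}(\xi_j-g_\pm)^2\le\delta|A_\pm|$.*
2. *The deviations next to the wall satisfy*
$$C_1\sum_\pm\sum_{\substack{j\in A_\pm\\ \operatorname{dist}(j,W)\le2r}}(\xi_j-g_\pm)^2\le\tfrac14\big(u(W)-\tau|W|\big)+C\tau L.$$
3. *The wall has energy $u(W)\ge\varepsilon_0\sqrt{p_0}\,L/3$.*
4. *As $\xi$ varies, at most $C_\alpha^{\,b}$ partitions with $|W|=b$ occur.*

*Proof.* **Contours.** We cut where the energy is low, in the spirit of De Giorgi's slicing argument. Let $B^+$ denote the $2r$-neighbourhood of a set $B$, and put $C_2=4C_0C_1$. Choose $B$ to maximise

$$\Psi(B)=u(B)-\tau|B|-C_2\,u(B^+\setminus B),$$

breaking ties by a fixed order. Connect sites of $B$ that are at most $4r$ apart, and call the components *contours*. Distinct contours have disjoint $2r$-neighbourhoods, so $\Psi$ is additive over them. By maximality, every contour $\Gamma$ has $\Psi(\Gamma)\ge0$.

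We claim that

$$u_j\le C_3\tau\qquad\text{for all }j\notin B.\tag{15}$$

Let $X_k$ be the ball of radius $2rk$ about $j$, and let $y_k=u(X_k\setminus B)$. Take the first $k\ge0$ with $y_{k+1}\le(1+\frac1{2C_2})y_k$. It exists because the torus is finite. Then

$$0\ge\Psi(B\cup X_k)-\Psi(B)\ge y_k-\tau|X_k|-C_2(y_{k+1}-y_k)\ge\tfrac12y_k-\tau(4rk+1)^2.$$

Since $y_k\ge(1+\frac1{2C_2})^ku_j$, the claim holds with $C_3=2\sup_k(4rk+1)^2(1+\frac1{2C_2})^{-k}$.

We require $C_3\tau<\varepsilon_0$. By (6), both ends of every broken edge within $V$ then lie in $B$.

**Small and large contours.** Call a contour *anchored* if it comes within distance $4r$ of $O$. Let $N_m$ be the number of unanchored contours of diameter $m$. Let $k$ be the least $m\ge0$ with $N_m\ge\alpha2^{-m}N$, or $k=\infty$ if there is none. An unanchored contour is *small* if its diameter is less than $k$, and *large* otherwise. Let $B'$ be the union of the large and the anchored contours, and set $W=B'\cup O$.

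**Removing small contours.** A small contour $\Gamma$ of diameter $m$ has $1\le N_m<\alpha2^{-m}N$, so $m<\log_2N$. For large $L$ it therefore has a planar bounding rectangle. This rectangle has diameter $m$, contains at most $(m+1)^2$ sites, and is more than $4r$ from $O$.

Every unit square has an even number of broken edges. If one of them lies in $\Gamma$, all of them do. The broken edges in $\Gamma$ therefore form the edge boundary of a set $\operatorname{Int}\Gamma$ inside the bounding rectangle.

Reverse the signs on $\operatorname{Int}\Gamma$ for each small $\Gamma$ in turn, and call the result $s'$. This removes exactly the broken edges in small contours. The number of changed signs is at most

$$\sum_{m\ge0}(m+1)^2\alpha2^{-m}N=12\alpha N.$$

No sign in $W^+$ changes. For $O^+$ this follows from the position of the rectangles. Now let $\Gamma'$ be large or anchored, and let $\Gamma$ be small. The set $\Gamma'^+$ is connected and disjoint from $\Gamma$, so it lies wholly inside or wholly outside $\operatorname{Int}\Gamma$. If it lay inside, $\Gamma'$ would be unanchored and have diameter less than $k$, which is a contradiction.

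Define $A_\pm=\{j\notin W:s'_j=\pm\}$.

**Property 1.** Every broken edge of $s'$ meets $W$, so no edge joins $A_+$ to $A_-$. From $\Psi(B')\ge0$ we get $|W|\le\alpha N/\tau+4rL$. For small $\alpha$ and large $L$ it follows that $|A_\pm|\ge p_0N/2$ and $|A_+|\le(p+p_0)N$. By (5) and the bound on changed signs, $\sum_{j\in A_\pm}(\xi_j-g_\pm)^2\le C\alpha N$. For small $\alpha$ this is at most $\delta|A_\pm|$.

**Property 2.** Each site in the sum lies in $W^+\setminus W$. There $s'_j=s_j$, so $(\xi_j-g_\pm)^2\le C_0u_j$. The sites in $B'^+\setminus B'$ contribute at most

$$C_0C_1\,u(B'^+\setminus B')\le\tfrac14\big(u(B')-\tau|B'|\big).$$

The others lie in $O^+$ and outside $B$, so by (15) they contribute at most $C\tau L$. Finally, $u(B')\le u(W)$ and $|B'|\ge|W|-4rL$.

**Property 3.** In a square grid, a set of $m$ sites containing at most half of the grid has at least $\sqrt m$ boundary edges [22]. Hence $s'$ has at least $\sqrt{p_0N/2}$ broken edges within $V$. These edges have at least half as many distinct ends. Each end lies in $W$ and has $u_j\ge\varepsilon_0$.

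**Property 4.** Choose one root in each of the $\ell$ large contours. If $\ell>0$, then $\ell\ge\alpha2^{-k}N$. Each large contour has at least $1+k/(4r)$ sites, so $\ell\le b$ and $\ell k\le4rb$. For any $\ell$ that occurs, the number of possible root sets is thus at most

$$\binom N\ell\le(e2^k/\alpha)^\ell\le(e/\alpha)^b\,2^{4rb}.$$

There are at most $b+1$ values of $\ell$. Given the roots, explore $W$ from them and from $O$, recording at each visited site which sites within distance $4r$ belong to $W$. This leaves at most $2^{(8r+1)^2b}$ possibilities for $W$. The complement of $W$ has at most $4b$ connected components, and $s'$ is constant on each. The signs therefore contribute a factor of at most $2^{4b}$. $\square$

### S3.3 Summing over walls

We choose $\tau$, then $\delta$, then $\alpha$, each sufficiently small, and then take the limit. By (11), it suffices to bound the probability that $p$ lies in the stated interval and $u(\mathbb T)\le\alpha N$. Let $\mathcal A$ be the part of this event on which Lemma 4 produces a given partition. Let $Q(\mathcal A)=1$.

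Since no edge joins $A_+$ to $A_-$, any ball contained in neither of them meets $W$. So $\partial A_\pm$ and $V\setminus(A_+^\circ\cup A_-^\circ)$ have at most $C|W|$ sites. Likewise, a site of $A_\pm$ within $2r$ of $A_\pm^c$ is within $2r$ of $W$.

The Gaussian entropy bound and (5) give $S(\xi_j)\le1+\frac12\mathrm E\xi_j^2\le C(1+\mathrm Eu_j)$. By subadditivity and (13),

$$\mathcal F(Q)\le\Phi_{A_+}(Q)+\Phi_{A_-}(Q)-(1-Cv)\,\mathrm E\,u(W)+C\eta|W|.$$

Apply Lemma 3 to both regions, using properties 1 and 2. With $\pi=|A_+|/N$ and $|f_\pm|\le\eta$, we obtain

$$\mathcal F(Q)\le N\big(\pi f_++(1-\pi)f_-\big)-\tfrac12\mathrm E\,u(W)-\big(\tfrac\tau4-C\delta-C\eta\big)|W|+C\tau L.$$

Take $C\tau\le\varepsilon_0\sqrt{p_0}/24$ and $C\delta\le\tau/16$. Property 3 then gives, eventually,

$$\mathcal F(Q)\le N\big(\pi f_++(1-\pi)f_-\big)-\tfrac18\varepsilon_0\sqrt{p_0}\,L-\tfrac18\tau|W|.\tag{16}$$

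Let $\mathcal F_{\max}$ be the unconstrained maximum of $\mathcal F$. We claim that the first two terms on the right of (16) sum to at most $\mathcal F_{\max}$.

In the periodic geometry $\mathcal F=\Phi_{\mathbb T}$. So $\mathcal F_{\max}\ge Nf_\pm$, and the claim is immediate.

On a patch, use $\nu_\pm$ as a trial law, discarding the spikes in $O$. We have $J_V\ge J_{\mathbb T}-\eta|O|$ and $\mathrm E_{\nu_\pm}q_j\le g_\pm^2+C\delta$. Therefore

$$\mathcal F_{\max}\ge Nf_\pm-4rL\,(g_\pm^2+C\delta+2\eta).$$

Here $p\le2p_0$, so $\pi\le3p_0$. Averaging the two bounds and using $g_+<\theta$ gives

$$N\big(\pi f_++(1-\pi)f_-\big)\le\mathcal F_{\max}+4rL\,(3p_0\theta^2+g_-^2+C\delta+2\eta).$$

With $p_0=\theta^{-6}$, the bounds (7) show that for $\theta\ge\theta_0(w)$,

$$4r(3p_0\theta^2+g_-^2)\le12r\theta^{-4}+4r\theta^6e^{4-2\theta}\le\frac{w_0\theta^{-3}}{32}\le\frac{\varepsilon_0\sqrt{p_0}}{16}.$$

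Taking $\delta$ small proves the claim for patches too.

In both cases, (4), (12) and (16) give $Q_T(\mathcal A)\le\exp(-\tau|W|/8vT)$. By property 4, the total probability is at most

$$\sum_{b\ge1}\big(C_\alpha e^{-\tau/8vT}\big)^b\longrightarrow0.$$

This proves the Proposition. $\square$

## S4 Proof of the theorem

**Part (d).** Take any sequence of temperatures with $|t-t_*|\ge\zeta$. Pass to a subsequence with $t\to t_0\in[-\infty,\infty]$. If $t_0$ is finite, (8) and (11) give $c(T)/n\to0$.

For infinite $t_0$, note that $H(g(t))\to\log2$ as $t\to\infty$ and $H(g(t))\to0$ as $t\to-\infty$. Both follow from $U_t(g(t))\le U_t(g)$ for every fixed $g$. The entropy $S(P_T)$ is non-decreasing in $T$. By (8) and (11), the mean of $-n^{-1}\log P_T(x)$ therefore tends to $\log2$ or to $0$. This variable is non-negative and has the tail bound (10), so its variance $c(T)/n$ tends to zero.

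**Part (b), and linear growth in (c).** Let $p_1=\frac12$ in the periodic geometry and $p_1=\theta^{-6}$ on patches. The probability $Q_T(p\le p_1)$ is continuous in $T$. By (11), it tends to $1$ at $t=0$ and to $0$ at $t=t_*+1$. So there is an intermediate temperature $\hat T$ at which it equals $\frac12$. By (11) again, $\lambda(\hat T-1)\to t_*$.

Whenever $t\to t_*$, equations (8) and (11) give

$$c(T)/n=\Delta^2\operatorname{Var}_{Q_T}(p)+o(1)\le\Delta^2/4+o(1).$$

In the periodic geometry, the Proposition shows that at $\hat T$ the law of $p$ converges to equal masses at $0$ and $1$. Thus $c(\hat T)/n\to\Delta^2/4$. Together with the proof of (d), this gives (b).

On patches with $\theta\ge\theta_0$, half of the mass lies at or below $\theta^{-6}$, and asymptotically half lies above $2\theta^{-6}$. Hence $\liminf c(\hat T)/n\ge\Delta^2\theta^{-12}/4$.

**Part (a).** Now fix $v\le v_0$ and $\lambda\ge\lambda_0$, and let only $L$ vary. Write $F_L(\beta)=n^{-1}\log\sum_xP(x)^\beta$ for $0<\beta<1$. Adding one neuron increases $\log\sum_xP(x)^\beta$ by an amount between $0$ and $\log2$. The quantity is additive over independent groups of neurons.

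Tile a much larger patch or torus with $L\times L$ blocks. The patches inside different blocks depend on disjoint pixels, so they are independent. They contain all but a fraction $O(1/L)$ of the neurons. It follows that the limit $F$ exists and is the same in both geometries, and that on patches

$$|F_L-F|\le C/L.\tag{17}$$

In the periodic geometry, we may choose $v_0,\lambda_0,L_0$ so that two facts hold for every $L\ge L_0$. First, $|\lambda(\hat T-1)-t_*|\le\zeta/2$. Second, each of the events

$$\mathcal E/n\le H(g_-)+\zeta/2,\qquad\mathcal E/n\ge H(g_+)-\zeta/2$$

has $P_{\hat T}$-probability at least $\frac13$. This follows from Lemma 2, (11) and the limiting law of $p$.

With $\hat\beta=1/\hat T$ we have $F_L(\hat\beta\pm y)-F_L(\hat\beta)=n^{-1}\log\mathrm E_{P_{\hat T}}e^{\mp y\mathcal E}$. Therefore, for small $y>0$,

$$F_L(\hat\beta+y)+F_L(\hat\beta-y)-2F_L(\hat\beta)\ge(\Delta-\zeta)y-\frac{2\log3}n.$$

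Take a subsequence with $\hat\beta\to\beta_c$. The $F_L$ are convex, so they converge locally uniformly, and

$$F(\beta_c+y)+F(\beta_c-y)-2F(\beta_c)\ge(\Delta-\zeta)y.\tag{18}$$

This is the asserted jump in slope. The temperature $T_c=1/\beta_c$ lies in the interior of $I$.

**Square-root growth in (c).** Combine (17) and (18) at $y=C'/L$, where $C'=16C/\Delta$ and $C$ is the constant in (17). The second difference of $F_L$ on a patch is then at least $\Delta y/4$. So $F_L''\ge\Delta/(4y)$ somewhere in $[\beta_c-y,\beta_c+y]$. For large $L$ the corresponding temperatures lie in $I$, and we may take $\lambda_0$ large enough that $I\subset(1,2]$. Since $F_L''=T^2c(T)$ and $L\ge\sqrt{n/M}$, the bound follows. $\square$

## S5 Specific heat at unit temperature is bounded

This is a direct application of the Efron–Stein inequality. Take any $n$ neurons of the model. Their pattern is a function of independent variables, one per site, each consisting of the pixel and the spiking noise at that site. At most $(2r+1)^2n$ of these variables matter. Each affects a set $B$ of at most $b=(2r+1)^2M$ neurons.

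Resampling one variable gives a pattern $x'$ that has the same law as $x$ and agrees with it outside $B$. Hence

$$\log P(x)-\log P(x')=\log P(x_B\mid x_{B^c})-\log P(x'_B\mid x'_{B^c}).$$

As in (10), each term on the right exceeds $b\log2+y$ in absolute value with probability at most $e^{-y}$. The difference therefore has second moment at most $Cb^2$. Summing over the variables gives $\operatorname{Var}[\log P(x)]\le C(2r+1)^2b^2n$, with an absolute constant $C$. Thus $c(1)$ is bounded independently of $n$. $\square$
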